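\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathrm{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\re}{\operatorname{Re}}

\begin{document}

\title{How far unitary strategies can replace mixed strategies in the EWL protocol with imperfect recall}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fr\c{a}ckiewicz showed that, in the Eisert--Wilkens--Lewenstein scheme, a decision maker who makes two binary moves and forgets the first one can replace every mixed strategy by a pure unitary strategy. We consider $n$ moves with $d$ actions each, one $d$-level register per move, and an arbitrary fixed entangling operator. We prove that the largest fraction of every mixed strategy that pure unitary strategies can reproduce has order $n\log n\cdot d^{2-n}$, uniformly in $n,d\ge2$. For two moves this fraction tends to $1$ as $d\to\infty$, although for $d\ge3$ it is bounded away from $1$ whenever the initial state is maximally entangled. The extremal operators are not required to commute with the classical moves. An explicit operator that does commute with them gives at least $d^{2-n}/16$.
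\end{abstract}

\section{Introduction}
A decision maker who forgets her own moves cannot correlate them, so some of her mixed strategies have no behavioral equivalent. Fr\c{a}ckiewicz \cite[Proposition 4.1]{F} found that the Eisert--Wilkens--Lewenstein (EWL) protocol \cite{EWL} removes this defect for two binary moves. We determine how far his result extends to $n$ moves with $d$ actions. Let $\kappa(n,d)$ be the supremum of the numbers $\alpha$ for which some entangling operator on $n$ registers of dimension $d$ has the following property: every distribution $p$ of plays satisfies $q\ge\alpha p$ for the outcome $q$ of some pure unitary strategy. Thus \cite{F} gives $\kappa(2,2)=1$, while the corresponding number for classical behavioral strategies is $d^{1-n}$.

Our first application concerns two moves. We prove that
\[
\lim_{d\to\infty}\kappa(2,d)=1 .
\]
No scheme with a maximally entangled initial state approaches this limit. The Schmidt coefficients of our initial state follow the quarter-circle law. The second application concerns any number of moves. We prove that there are absolute constants $c,C>0$ with
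\[
c\,\frac{n\log n}{d^{\,n-2}}\le\kappa(n,d)\le C\,\frac{n\log n}{d^{\,n-2}}\qquad(n,d\ge2).
\]
So, as the number of actions grows, the equivalence of \cite{F} survives asymptotically for two moves, and the reproducible fraction tends to $0$ for three or more. Both constructions are random and use the freedom to choose any entangling operator. If the operator must commute with the classical moves, we obtain the lower bound $d^{2-n}/16$, which has the optimal order for each fixed $n$.

\section{Preliminaries on decision problems}
We use the terminology of \cite{OR}. Throughout, $n,d\ge2$, and $c,C$ denote positive absolute constants that may change from line to line.

\begin{definition}
In the decision problem $\Gamma_{n,d}$ the decision maker chooses an action from $\mathbb Z_d$ at each of $n$ stages. All nonterminal histories of the same length form one information set. The set of terminal histories is $X=\mathbb Z_d^n$, and $N=d^n$ is its size.
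\end{definition}

The first problem treated in \cite{F} is $\Gamma_{2,2}$. The outcomes of mixed strategies in $\Gamma_{n,d}$ are all distributions on $X$. The outcomes of behavioral strategies are the product distributions. Under perfect recall the two sets would coincide by Kuhn's theorem \cite{Kuhn}. We measure the failure of such an equivalence as follows.

\begin{definition}
Let $\mathcal Q$ be a nonempty compact set of distributions on $X$. Its \emph{Kuhn fraction} is the largest $\alpha$ such that for every distribution $p$ on $X$ some $q\in\mathcal Q$ satisfies $q(x)\ge\alpha p(x)$ for all $x\in X$.
\end{definition}

The fraction is $1$ exactly when $\mathcal Q$ contains every distribution. In general, $q\ge\alpha p$ implies that $p$ and $q$ are within $1-\alpha$ in total variation.

The fraction also has a meaning in terms of payoffs. Suppose that an opponent simultaneously chooses $j$ from a finite set, and that the decision maker receives $u(x,j)\ge0$. With outcomes from $\mathcal Q$ she can secure at least $\alpha$ times her maxmin value in mixed strategies. No larger factor holds for all $u$. Indeed, let $j$ range over the support of $p$ and put $u(x,j)=\mathbf 1_{x=j}/p(j)$. The two values are then $\max_{q\in\mathcal Q}\min_j q(j)/p(j)$ and $1$.

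For behavioral strategies the fraction is therefore the reciprocal of the worst-case price of uncorrelation of Basilico, Celli, De Nittis and Gatti. By \cite[Theorems 2 and 3]{BCDG} it equals $d^{1-n}$.

\section{EWL scheme for $n$ stages and $d$ actions}
The scheme has three components:
\begin{enumerate}
\item a unitary entangling operator $J$ on $(\mathbb C^d)^{\otimes n}$, which prepares the initial state $J|0\rangle$, where $0=(0,\dots,0)$;
\item pure unitary strategies $U=(U_1,\dots,U_n)$ with $U_i\in\mathsf U(d)$;
\item the outcome
\begin{equation}\label{outcome}
q_U(x)=|\langle x|J^\dagger(U_1\otimes\dots\otimes U_n)J|0\rangle|^2,\qquad x\in X.
\end{equation}
\end{enumerate}
Global phases do not affect (\ref{outcome}), so $\mathsf{SU}(d)$ gives the same outcomes. We write $\kappa(J)$ for the Kuhn fraction of the set of all $q_U$, and $\kappa(n,d)=\sup_J\kappa(J)$.

The operator $J$ is fixed before the target distribution is known. This separates the question from those of Cabello and Calsamiglia \cite{CC} and Khan \cite{Khan}, where the shared state is prepared for the given payoffs or the given distribution.

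One often also asks that $J$ commute with the classical moves, that is, with the tensor products of powers of the shift $\sigma|a\rangle=|a+1\rangle$. The strategy $(\sigma^{x_1},\dots,\sigma^{x_n})$ then yields $x$ with certainty. Bolonek-Laso\'n \cite{BL1} described such operators for $n=2$. We use the following one. With $\omega=e^{2\pi i/d}$ and $f_j=d^{-1/2}\sum_a\omega^{ja}|a\rangle$, let
\[
J_d(f_j\otimes f_k)=\omega^{jk}f_j\otimes f_k .
\]
The $f_j$ are eigenvectors of $\sigma$, so $J_d$ commutes with the classical moves. The state $J_d|0\rangle=d^{-1}\sum_{j,k}\omega^{jk}f_j\otimes f_k$ is maximally entangled, and hence so is every $J_d|x\rangle$. The operator $J_2$ differs from the one in \cite{F} by local rotations that do not change the set of outcomes.

For two registers we use matrices. Let $M_d$ be the space of complex $d\times d$ matrices, with
\[
\tau(A)=\tfrac1d\tr A,\qquad\langle A,B\rangle=\tau(A^\dagger B),\qquad\|A\|^2=\langle A,A\rangle .
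\]
The singular values of $A$ are $s_1(A)\ge\dots\ge s_d(A)$, and $\|\cdot\|_{\rm HS}$ is the unnormalized Hilbert--Schmidt norm. We identify $A$ with $d^{-1/2}\sum_{a,b}A_{ab}|ab\rangle$, so that $U_1\otimes U_2$ acts by $A\mapsto U_1AU_2^T$. An operator $J$ is then the same thing as an orthonormal basis $B_x=J|x\rangle$ of $M_d$, and the outcomes (\ref{outcome}) are exactly
\begin{equation}\label{matrix}
q(x)=|\langle B_x,Z\rangle|^2,\quad\text{where $Z$ has the same singular values as $B_0$.}
\end{equation}
Maximally entangled states correspond to unitary matrices.

\section{Recovering mixed strategies via the EWL scheme}

\subsection{Application 1: two stages}
In this subsection $n=2$ and $N=d^2$. Bolonek-Laso\'n \cite{BL1,BL2} observed that, in her schemes with more than two actions, pure quantum strategies no longer contain all mixed classical ones. We ask how large the loss has to be.

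\subsubsection{Maximal entanglement.}
Behavioral strategies have fraction $1/d$. We first show that the fraction of $J_d$ is bounded below independently of $d$. The proof follows the extremal method of Bang \cite{Bang}, as applied to Fourier coefficients by Nazarov \cite{Naz}; see \cite{LP} for matrix versions. To obtain a unitary matrix, we combine it with the complex convexity of the trace norm, which goes back to Haagerup \cite{DGT}.

\begin{proposition}\label{plank}
If every $J|x\rangle$ is maximally entangled, then $\kappa(J)\ge1/16$. In particular, $\kappa(J_d)\ge1/16$ for all $d$.
\end{proposition}

\begin{proof}
Let $w$ be uniform on the unit circle. For $0\le t\le1$, Parseval's identity for $(1+tw)^{1/2}$ gives $\E|1+tw|\ge1+t^2/4\ge(1+t^2/2)^{1/2}$. Factoring out the larger of $|r|$ and $a$, we get
\begin{equation}\label{circle}
\E|r+aw|\ge(|r|^2+a^2/2)^{1/2}\qquad(r\in\mathbb C,\ a\ge0).
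\end{equation}

Given $p$, choose unimodular $z_x$ that maximize the normalized trace norm $\mu$ of $Y=\sum_xz_x\sqrt{p(x)}B_x$. Then $0<\mu\le\|Y\|=1$. Write $Y=ZP$ with $Z$ unitary and $P\ge0$, so that $\tau(P)=\mu$.

Fix $x$ with $a=\sqrt{p(x)}>0$. The matrix $V=z_xZ^\dagger B_x$ is unitary. We work in its eigenbasis and call its eigenvalues $v_j$. Replacing $z_x$ by $wz_x$ turns $Y$ into $Z(P-aV+awV)$. The trace norm of a matrix is at least the sum of the moduli of its diagonal entries. Hence maximality, (\ref{circle}) and the triangle inequality in $\mathbb C\times\mathbb R$ give
\[
\mu\ge\frac1d\sum_j\E|P_{jj}-av_j+awv_j|\ge\bigl(|\mu-a\tau(V)|^2+a^2/2\bigr)^{1/2}.
\]
After squaring we find $2\mu a\re\tau(V)\ge a^2/2$. Therefore $|\langle B_x,Z\rangle|=|\tau(V)|\ge a/4$, and (\ref{matrix}) completes the proof.
\end{proof}

A constant loss is unavoidable under maximal entanglement, whatever basis is measured.

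\begin{proposition}\label{gap}
There is an absolute constant $\varepsilon_0>0$ such that $\kappa(J)\le1-\varepsilon_0$ whenever $d\ge3$ and $J|0\rangle$ is maximally entangled.
\end{proposition}

\begin{proof}
Let $\kappa(J)=1-\varepsilon$, and write $\approx$ for equality up to $C\sqrt\varepsilon$, in modulus or in the norm $\|\cdot\|$. After multiplying all $B_x$ by $B_0^\dagger$ we may assume that $B_0=I$. Apply (\ref{matrix}) to the uniform distribution on a set $S$. It gives a unitary $Z$ and phases $z_x$ with
\[
Z\approx|S|^{-1/2}\sum_{x\in S}z_xB_x ,
\]
since the inner product of these two unit vectors is at least $\sqrt{1-\varepsilon}$.

Singletons give unitary matrices $W_x\approx B_x$. The set $\{0,x\}$ gives a phase $z$ for which $(I+zW_x)/\sqrt2$ is close to a unitary matrix, and so $zW_x+\bar zW_x^\dagger\approx0$. After changing the phases of $B_x$ and $W_x$ we may thus assume that $W_x^\dagger\approx W_x$ and $W_x^2\approx I$.

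In the same way, a three-element set $\{0,x,y\}$ gives phases $z,w$ with
\[
2(\re z)W_x+2(\re w)W_y+\bar zw\,W_xW_y+z\bar w\,W_yW_x\approx0 .
\]
Multiply by $W_x$ and apply $\tau$. Orthogonality gives $\tau(W_y)\approx0$ and $\tau(W_xW_y)\approx0$, so $\re z\approx0$. Similarly $\re w\approx0$. Hence $\bar zw\approx\pm1$, and $W_xW_y\approx-W_yW_x$.

Fix $x\ne0$ and put $W=W_x$. Every orthonormal basis satisfies $\sum_yB_y^\dagger WB_y=d(\tr W)I$, so
\[
\sum_y\langle B_yW,WB_y\rangle=|\tr W|^2\ge0 .
\]
Each term has modulus at most $1$, and each term with $y\notin\{0,x\}$ is $\approx-1$. Therefore $(N-2)(1-C\sqrt\varepsilon)\le2$. Since $N\ge9$, this forces $C\sqrt\varepsilon\ge5/7$.
\end{proof}

\subsubsection{The quarter-circle state.}
The obstruction above is that combinations of unitary matrices need not be close to unitary. Normalized combinations of independent Gaussian matrices, on the other hand, are again Gaussian. We therefore give the initial state the singular values of a typical Gaussian matrix.

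Define $h\colon[0,1]\to[0,2]$ by requiring that the density $\pi^{-1}\sqrt{4-s^2}$ give mass $u$ to $[h(u),2]$. Put $\lambda_i=\gamma_dh((i-1)/d)$ for $1\le i\le d+1$, where $\gamma_d$ is chosen so that $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$ has norm $1$. Since $h$ is strictly decreasing and $\int h^2=1$, we have $\gamma_d\le1$, $\gamma_d\to1$ and $2\ge\lambda_1>\dots>\lambda_{d+1}=0$. A subinterval of $[0,2]$ of length $g$ has mass at least $cg^{3/2}$. Hence
\begin{equation}\label{holder}
\lambda_i-\lambda_j\le C\bigl((j-i)/d\bigr)^{2/3}\qquad(i\le j).
\end{equation}

\begin{proposition}\label{two}
There are entangling operators $J^{(d)}$ with $J^{(d)}|0\rangle=\Lambda$ such that $\kappa(J^{(d)})\to1$ as $d\to\infty$.
\end{proposition}

The proof passes through a convex relaxation of (\ref{matrix}). Let $\mathcal K$ be the unit ball of the norm
\[
\|Y\|_\lambda=\max_{1\le k\le d}\frac{s_1(Y)+\dots+s_k(Y)}{\lambda_1+\dots+\lambda_k}.
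\]
The mean of $\lambda_1,\dots,\lambda_k$ is at least $\tau(\Lambda)\ge\tau(\Lambda^2)/2=1/2$, so
\begin{equation}\label{lip}
\|Y\|_\lambda\le2s_1(Y)\le2\sqrt d\,\|Y\| .
\end{equation}
For $Y\in\mathcal K$, summation by parts gives $\sum s_i^2\le\sum s_i\lambda_i$. By the Cauchy--Schwarz inequality the \emph{deficit} $\Delta(Y)=1-\|Y\|^2$ is nonnegative, and it vanishes only if $Y$ has the singular values of $\Lambda$.

The first lemma removes a small deficit while moving every coordinate by much less than $N^{-1/2}$. Its proof is an iterated rounding in the manner of Beck and Fiala \cite{BF}.

\begin{lemma}\label{round}
Let $(B_x)$ be any orthonormal basis of $M_d$, and let $Y\in\mathcal K$. There is a matrix $Z$ with the singular values of $\Lambda$ such that
\[
|\langle B_x,Z-Y\rangle|\le C\,\Delta(Y)^{1/14}/d\quad\text{for all }x .
\]
\end{lemma}

\begin{proof}
We first show that for each $A\in\mathcal K$ there is a real subspace $T_A\subset M_d$ such that $A+H\in\mathcal K$ for all sufficiently small $H\in T_A$, and
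\begin{equation}\label{face}
\Delta(A)\le C(\dim T_A/N)^{7/6}.
\end{equation}
We may assume that $A=\operatorname{diag}(s_1,\dots,s_d)$. Call $k$ tight if $\sum_{i\le k}s_i=\sum_{i\le k}\lambda_i$. For a tight $k$ we have $s_k\ge\lambda_k>0$ and, if $k<d$, also $s_{k+1}\le\lambda_{k+1}<s_k$. Cut $\{1,\dots,d\}$ after each tight index. This gives blocks that end at tight indices, and possibly one remaining block. Let $T_A$ consist of the block diagonal matrices that are Hermitian and traceless on the former blocks and arbitrary on the remaining one.

A small perturbation from $T_A$ keeps each of the former blocks positive definite with the same trace. It also preserves the gaps between the singular values of different blocks. So the tight sums do not change and the other inequalities stay strict. The perturbed matrix therefore lies in $\mathcal K$.

Consider a block of size $b$ that ends at a tight index. On it the $s_i$ and the $\lambda_i$ have the same mean $\bar\lambda$, so
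\[
\sum(\lambda_i^2-s_i^2)\le\sum(\lambda_i-\bar\lambda)^2 .
\]
This is $0$ if $b=1$, and at most $Cb(b/d)^{4/3}$ in general, by (\ref{holder}). On the remaining block $\sum\lambda_i^2\le Cb(b/d)^{4/3}$, because $\lambda_{d+1}=0$. Thus every block with a positive contribution to $\Delta(A)$ contributes at most $C(b^2/N)^{7/6}$ to it, and at least $3b^2/4$ to $\dim T_A$. Summing over the blocks proves (\ref{face}).

Now suppose that $\Delta(Y)\le\delta$, where $\delta>0$, and let $t>0$. The real and imaginary parts of $\langle B_x,\cdot\rangle$ are $2N$ orthonormal real coordinates. Let $\mathcal P$ be the compact convex set of all $A\in\mathcal K$ such that every coordinate of $A-Y$ has modulus at most $t/d$. Write $Y$ as the mean of a random extreme point $A$ of $\mathcal P$. Then
\[
\E\|A-Y\|^2=\E\|A\|^2-\|Y\|^2\le\delta ,
\]
so some extreme point satisfies $\|A-Y\|^2\le\delta$. At most $\delta N/t^2$ coordinates of $A-Y$ have modulus $t/d$. No nonzero element of $T_A$ vanishes on all these coordinates, since $A$ is extreme. Hence $\dim T_A\le\delta N/t^2$, and (\ref{face}) gives $\Delta(A)\le C(\delta/t^2)^{7/6}$. For $t=C'\delta^{1/14}$ with a large absolute $C'$, this is at most $\delta/2$.

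If $\Delta(Y)=0$, take $Z=Y$. Otherwise repeat this step with $\delta=2^{-j}\Delta(Y)$ for $j=0,1,\dots$. The corresponding values of $t$ sum to at most $C\Delta(Y)^{1/14}$, and the points converge to some $Z\in\mathcal K$ with $\Delta(Z)=0$.
\end{proof}

The second lemma constructs the basis. It uses two standard facts.

Let $G$ be a $d\times d$ matrix of independent centered complex Gaussian entries of variance $1/d$. In probability, the empirical distribution of its singular values tends to the quarter-circle law and $s_1(G)\to2$ \cite{BS}. Also, $\E s_1(G)^2$ is bounded. Since $h$ is continuous, it follows that
\[
\beta_d:=\E\max_i|s_i(G)-\lambda_i|\longrightarrow0 .
\]

Next, let $Q$ be Haar distributed in $\mathsf U(m)$ with $m\ge3$, and let $F$ be a real function that is $\ell$-Lipschitz for $\|\cdot\|_{\rm HS}$. Then, for $u>0$ \cite[Theorem 5.17]{Meckes},
\begin{equation}\label{conc}
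\Pr\bigl(F(Q)\ge\E F(Q)+u\bigr)\le\exp(-cmu^2/\ell^2).
\end{equation}

\begin{lemma}\label{basis}
Fix $\varepsilon\in(0,1)$. For all large $d$ there is an orthonormal basis $(B_x)$ with $B_0=\Lambda$ and the following property. For every distribution $p$ with $\min_xp(x)\ge\varepsilon/N$, some $Y\in\mathcal K$ satisfies
\[
|\langle B_x,Y\rangle|\ge(1-o(1))\sqrt{p(x)}\quad\text{for all }x .
\]
The term $o(1)$ tends to $0$ as $d\to\infty$ and does not depend on $p$ or $x$.
\end{lemma}

\begin{proof}
For $\|A\|\le1$ put
\[
\Phi(A)=\E\bigl\|A+\sqrt{1-\|A\|^2}\,G\bigr\|_\lambda .
\]
By Jensen's inequality $\|A\|_\lambda\le\Phi(A)$. Let $G'=U\operatorname{diag}(s_i(G'))V$ be an independent copy of $G$. Then $\E\|G'-U\Lambda V\|_\lambda\le2\beta_d$ by (\ref{lip}). For $0\le a\le1$, the unitary invariance of $G$ gives
\begin{equation}\label{start}
\Phi(a\Lambda)=\E\bigl\|aU\Lambda V+\sqrt{1-a^2}\,G\bigr\|_\lambda\le\E\|G\|_\lambda+2\beta_d\le1+4\beta_d .
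\end{equation}
We shall build $Y$ from such a multiple of $\Lambda$ in a few steps, each of which increases $\Phi$ by at most $d^{-1/4}$.

Call a number a \emph{level} if it is at least $\sqrt\varepsilon/(2d)$ and equals $(1-1/\log d)^j$ for an integer $j\ge0$. For large $d$ there are $L\le C\log^2d$ levels. Fix an order on $X$. Given a level $a$ and a set $S=\{x_1<\dots<x_k\}\subset X\setminus\{0\}$, define the \emph{waves}
\[
v_j=a\sum_{r=1}^ke^{2\pi ijr/k}|x_r\rangle\in\mathbb C^X,\qquad j=1,\dots,k .
\]
They are orthogonal and have the common norm $t=a\sqrt k$.

A \emph{configuration of size $k$} consists of such a pair $(a,S)$ and a vector $y$. The vector is the sum of $a_0|0\rangle$, where $a_0$ is a level, and at most $L$ waves whose supports have size at most $k$. We require that these supports and $S$ be pairwise disjoint, and that $\|y\|^2+t^2\le1$. There are at most $N^kLk$ waves with support of size at most $k$. Hence there are at most $\exp(Ck\log^3d)$ configurations of size $k$.

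Let $R\colon\mathbb C^X\to M_d$ be a uniformly random linear isometry subject to $R|0\rangle=\Lambda$. We claim that, for large $d$, each configuration of size $k$ satisfies
\begin{equation}\label{step}
\frac1k\sum_{j=1}^k\Phi(Ry+Rv_j)\le\Phi(Ry)+d^{-1/4}
\end{equation}
with probability at least $1-\exp(-ck\sqrt d)$.

Let $\mathcal H$ be the orthogonal complement of $|0\rangle$ and $y$. It contains all the $v_j$. The distribution of $R$ does not change if we replace $R$ by $RQ$, where $Q$ is an independent Haar unitary on $\mathcal H$ and is the identity on $\mathcal H^\perp$. Make this replacement and condition on $R$. The left side of (\ref{step}) becomes
\[
F(Q)=\frac1k\sum_j\E_G\|Ry+RQv_j+sG\|_\lambda,\qquad s=(1-\|y\|^2-t^2)^{1/2}.
\]
By orthogonality, $\sum_j\|(Q-Q')v_j\|^2\le t^2\|Q-Q'\|_{\rm HS}^2$. With (\ref{lip}) this shows that $F$ is $2\sqrt{d/k}$-Lipschitz.

Each $RQv_j/t$ is uniform on the unit sphere of $R\mathcal H$. So is the normalized projection $w$ of $G'$ onto $R\mathcal H$. This subspace has codimension at most $2$, and the coordinates of $G'$ in an orthonormal basis are independent with variance $1/N$. Hence $\E\|w-G'\|\le C/d$, and
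\[
\E F(Q)\le\E\|Ry+tG'+sG\|_\lambda+C/\sqrt d=\Phi(Ry)+C/\sqrt d .
\]
The claim follows from (\ref{conc}) with $m\ge N-2$ and $u=d^{-1/4}/2$.

For large $d$ we have $\sum_{k\ge1}\exp(Ck\log^3d-ck\sqrt d)<1$. So we can fix an $R$ that satisfies (\ref{step}) for every configuration. Put $B_x=R|x\rangle$.

Given $p$, round each $\sqrt{p(x)}$ down to a level $a_x\ge(1-1/\log d)\sqrt{p(x)}$. Partition $X\setminus\{0\}$ according to the value of $a_x$, and list the parts in order of nondecreasing size. Start with $y=a_0|0\rangle$. For each part in turn, use (\ref{step}) to add a wave on that part which increases $\Phi(Ry)$ by at most $d^{-1/4}$. At the end $|\langle B_x,Ry\rangle|=a_x$ for all $x$, and (\ref{start}) gives
\[
\|Ry\|_\lambda\le1+4\beta_d+Ld^{-1/4}=1+o(1).
\]
Dividing $Ry$ by this bound yields $Y$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{two}]
Fix $\varepsilon\in(0,1)$, and let $J|x\rangle=B_x$ be the basis of Lemma \ref{basis}. Given any $p$, apply that lemma to $p'=(1-\varepsilon)p+\varepsilon/N$. The resulting $Y\in\mathcal K$ has $\Delta(Y)=o(1)$. Lemma \ref{round} gives a matrix $Z$ with the singular values of $\Lambda$ such that
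\[
|\langle B_x,Z\rangle|\ge(1-o(1))\sqrt{p'(x)}-o(1)/d\ge(1-o(1))\sqrt{p'(x)} .
\]
The last step uses $\sqrt{p'(x)}\ge\sqrt\varepsilon/d$. By (\ref{matrix}) we have $\kappa(J)\ge1-\varepsilon-o(1)$. It remains to let $\varepsilon$ tend to $0$ slowly enough.
\end{proof}

\subsection{Application 2: many stages}
For the absentminded driver, \cite{F} uses the many-qubit operator of Benjamin and Hayden \cite{BH}. One may ask whether that operator, or a better one, also restores outcome-equivalence in $\Gamma_{n,d}$. A first bound comes from entangling only two stages. Take $J=J_d\otimes I$, apply Proposition \ref{plank} to the marginal of $p$ on the first two stages, and send every other register to $f_0$. This gives
\begin{equation}\label{simple}
\kappa(J_d\otimes I)\ge d^{2-n}/16
\end{equation}
with an operator that commutes with the classical moves. We show that the best operator improves on this bound by a factor of order exactly $n\log n$.

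\subsubsection{A bound for every entangling operator.}
We need one fact from learning theory. Let $P_x$, $x\in X$, be real polynomials in $m$ variables, of degree at most $r$, where $r\ge2$. The sets $F_\theta=\{x:P_x(\theta)\ge0\}$, $\theta\in\mathbb R^m$, form a family of Vapnik--Chervonenkis dimension at most $Cm\log r$ \cite[Theorem 8.3]{AB}. By the uniform convergence theorem \cite{VC}, there is a list of $K\le Cm\log r$ points of $X$, with repetitions allowed, whose empirical distribution $p$ satisfies
\begin{equation}\label{vc}
\bigl|p(F_\theta)-|F_\theta|/N\bigr|\le1/4\quad\text{for all }\theta .
\end{equation}

The second part of the next statement covers, in particular, independent randomization over unitary operators at each stage.

\begin{proposition}\label{upper}
Every entangling operator satisfies $\kappa(J)\le Cn\log n\cdot d^{2-n}$. If the decision maker may apply an arbitrary quantum channel to each register separately, the Kuhn fraction is at most $Cn^2\log n\cdot d^{2-n}$.
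\end{proposition}

\begin{proof}
Fix an integer $\ell\ge1$. For matrices $A_{i,s}\in M_d$, where $1\le i\le n$ and $1\le s\le\ell$, put
\[
Q_A(x)=\sum_{s_1,\dots,s_n}|\langle x|J^\dagger(A_{1,s_1}\otimes\dots\otimes A_{n,s_n})J|0\rangle|^2 .
\]
The expressions $Q_A(x)-t$ are polynomials of degree at most $2n$ in $2n\ell d^2+1$ real variables. Let $p$ be the distribution given by (\ref{vc}), so that $K\le C\ell nd^2\log n$.

Suppose that $Q_A\ge\alpha p$ on a set of $p$-measure at least $1/2$. Since $p\ge1/K$ on its support, the set $\{Q_A\ge\alpha/K\}$ has $p$-measure at least $1/2$. By (\ref{vc}) it has at least $N/4$ points. Hence
\begin{equation}\label{mass}
\alpha\le\frac{4K}N\sum_xQ_A(x).
\end{equation}
Taking $\ell=1$ and $A_{i,1}=U_i$ proves the first assertion.

For the second take $\ell=20n$. Let channels with Kraus operators $E_{i,j}$ produce an outcome $q\ge\alpha p$. Put $A_{i,s}=\ell^{-1/2}\sum_j\xi_{i,s,j}E_{i,j}$, where the $\xi_{i,s,j}$ are independent standard complex Gaussian variables. Then $\E Q_A(x)=q(x)$.

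Let $Y_i$ be the conditional expectation of $Q_A(x)$ given the variables of the first $i$ stages. Given the first $i-1$ stages, $Y_i$ is the average of $\ell$ independent copies of a positive semidefinite Hermitian form in a complex Gaussian vector. The variance of such a form is at most the square of its mean. So $\E Y_i^2\le(1+1/\ell)\E Y_{i-1}^2$, and
\[
\operatorname{Var}Q_A(x)\le(e^{1/20}-1)q(x)^2\le q(x)^2/16 .
\]
Chebyshev's inequality gives $\Pr(Q_A(x)<q(x)/2)\le1/4$. By Markov's inequality, with probability at least $1/2$ we have $Q_A\ge\alpha p/2$ on a set of $p$-measure at least $1/2$. Also $\sum_xQ_A(x)\le4$ with probability at least $3/4$. Some $A$ has both properties, and (\ref{mass}) gives $\alpha\le32K/N$.
\end{proof}

\subsubsection{An operator that attains the bound.}
The factor $n\log n$ came from counting sign patterns of polynomials. A factor of the same order is known to describe the largest squared overlap of a random many-party state with a product state \cite{AS}. We show that it can be attained against all mixed strategies at once.

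\begin{proposition}\label{lower}
For all $n,d\ge2$ some entangling operator satisfies $\kappa(J)\ge cn\log n\cdot d^{2-n}$.
\end{proposition}

In the next two lemmas $k$ is an integer larger than a suitable absolute constant, and
\[
b=\tfrac1{100}\,kd^2\log k,\qquad D=d^{2k},\qquad M=D^{12},\qquad\gamma=D/\sqrt M .
\]
For $U=(U_1,\dots,U_k)\in\mathsf U(d)^k$ let $\psi_U=U_1\otimes\dots\otimes U_k$, regarded as a unit vector in $M_d^{\otimes k}=\mathbb C^D$. These are the states that local unitary operators produce from $k$ maximally entangled pairs, whose joint state is $\psi_I$.

We use the bound $\E|\tr U_1|^{2j}\le j!$ for a Haar unitary $U_1$, with equality for $j=1$. It holds because the left side is the dimension of the commutant of the representation $U_1^{\otimes j}$, and this commutant is spanned by the permutations of the factors.

\begin{lemma}\label{overlap}
Independent Haar unitaries $U_1,\dots,U_k$ satisfy $\E\exp\bigl(2b\prod_i|\tau(U_i)|\bigr)\le3$.
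\end{lemma}

\begin{proof}
We first show that, for $0<\delta\le1/24$,
\begin{equation}\label{ball}
\Pr\bigl(|\tau(U_1)|\ge1-\delta\bigr)\le(24\delta)^{d^2/12}.
\end{equation}
Put $m=\lfloor d/2\rfloor\ge d/3$ and $t_j=1-|(U_1)_{jj}|^2$. On the event in (\ref{ball}) we have $\sum_{j\le m}t_j\le2d\delta\le6m\delta$, and hence $\prod_{j\le m}t_j\le(6\delta)^m$.

Given the earlier columns, column $j$ is uniform on the unit sphere of a space of complex dimension $d-j+1$. For $j\le m$ and $0\le t\le1$, the conditional probability of $t_j\le t$ is therefore at most $t^{d-j}\le t^{d/2}$. So the conditional mean of $t_j^{-d/4}$ is at most $2$. Markov's inequality bounds the probability in (\ref{ball}) by $2^m(6\delta)^{md/4}\le(24\delta)^{md/4}$, which proves (\ref{ball}).

Take $\delta=k^{-1/2}$. Let $\mathcal A$ be the event that $|\tau(U_i)|\ge1-\delta$ for at least $k/2$ indices $i$. For large $k$,
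\[
\Pr(\mathcal A)\le2^k(24/\sqrt k)^{kd^2/24}\le e^{-2b},
\]
so $\mathcal A$ contributes at most $1$ to the expectation. Outside $\mathcal A$, again for large $k$,
\[
2b\prod_i|\tau(U_i)|\le\frac{k\log k}{50}\,e^{-\delta(k/2-2)}\,|\tr U_1|\,|\tr U_2|\le\frac{|\tr U_1|^2+|\tr U_2|^2}4 .
\]
The moment bound gives $\E\exp(|\tr U_1|^2/4)\le4/3$. The total is at most $1+16/9<3$.
\end{proof}

\begin{lemma}\label{iso}
There is a random isometry $V\colon\mathbb C^D\to\mathbb C^M$ with $\langle0|V=\gamma\langle\psi_I|$ and the following property. For each fixed distribution $r$ on $\{0,\dots,M-1\}$, with probability at least $1/(100D)$ some $U\in\mathsf U(d)^k$ satisfies
\begin{equation}\label{good}
|\langle y|V|\psi_U\rangle|^2\ge\frac{b\,r(y)}{2M}\quad\text{for all }y .
\end{equation}
\end{lemma}

\begin{proof}
Put $m=M-1$, and let $g_1,\dots,g_m$ be independent standard complex Gaussian vectors in $\mathbb C^D$. We first rescale them into the rows of an isometry. For Hermitian $D\times D$ matrices $H$ define
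\[
\mathcal L(H)=\frac1m\sum_y(g_y^\dagger Hg_y)\,g_yg_y^\dagger,
\qquad\text{and put}\qquad
\Theta=I-\gamma^2\psi_I\psi_I^\dagger-\frac1m\sum_yg_yg_y^\dagger .
\]
Wick's formula gives $\E\mathcal L(H)=H+(\tr H)I$. So $\E\mathcal L\ge\mathrm{id}$ with respect to the Hilbert--Schmidt inner product. By independence,
\[
\E\|\mathcal L-\E\mathcal L\|_{\rm HS}^2\le\frac{\E\|g_1\|^8}m\le CD^{-8},\qquad
\E\|\Theta\|_{\rm HS}^2\le\gamma^4+\frac{\E\|g_1\|^4}m\le CD^{-10}.
\]
Also $\Pr(\|g_y\|^2>D^2)\le2^De^{-D^2/2}$. Hence, outside an event of probability at most $CD^{-2}$,
\[
\mathcal L\ge\tfrac12\mathrm{id},\qquad\|\Theta\|_{\rm HS}\le D^{-4},\qquad\max_y\|g_y\|^2\le D^2 .
\]
In that case put $w_y=1+g_y^\dagger\mathcal L^{-1}(\Theta)g_y$. Then $w_y\ge1-2D^{-2}\ge1/2$, and
\[
\gamma^2\psi_I\psi_I^\dagger+\frac1m\sum_yw_yg_yg_y^\dagger=I .
\]
So the matrix $V$ with rows $\gamma\psi_I^\dagger$ and $\sqrt{w_y/m}\,g_y^\dagger$ is an isometry. On the exceptional event let $V$ be any isometry with the prescribed row $0$.

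Now fix $r$. Let $\mathcal E_U$ be the event that $|g_y^\dagger\psi_U|^2\ge b\,r(y)$ for all $y\ge1$. Its probability is $\eta=e^{-b(1-r(0))}\ge e^{-b}$.

Nelson's hypercontractive inequality \cite{Nelson} implies that two $\rho$-correlated standard Gaussian vectors, where $0\le\rho\le1$, both lie in a given set of measure $\eta$ with probability at most $\eta^{2/(1+\rho)}$. The event $\mathcal E_U$ does not depend on the phase of $\psi_U$. So, with $\rho=|\langle\psi_U|\psi_{U'}\rangle|=\prod_i|\tau(U_i^\dagger U_i')|$,
\[
\Pr(\mathcal E_U\cap\mathcal E_{U'})\le\eta^{2/(1+\rho)}\le\eta^2e^{2b\rho}.
\]

Let $\Omega$ be the set of $U$ with $\prod_i|\tr U_i|^2\ge1/2$. This product has mean $1$ and second moment at most $2^k$. By the Paley--Zygmund inequality, $\Omega$ has Haar measure at least $2^{-k-2}$. Let $\zeta$ be the Haar measure of the set of $U\in\Omega$ for which $\mathcal E_U$ occurs. Then $\E\zeta\ge2^{-k-2}\eta$, and $\E\zeta^2\le3\eta^2$ by Lemma \ref{overlap}. Therefore
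\[
\Pr(\zeta>0)\ge\frac{(\E\zeta)^2}{\E\zeta^2}\ge\frac1{48\cdot4^k}\ge\frac1{48D}.
\]

With probability at least $1/(48D)-CD^{-2}\ge1/(100D)$, the rescaling succeeds and $\mathcal E_U$ occurs for some $U\in\Omega$. This $U$ satisfies (\ref{good}) for $y\ge1$. For $y=0$ the left side of (\ref{good}) is at least $\gamma^2/(2D)=D/(2M)\ge b/(2M)$.
\end{proof}

One isometry serves only some distributions. We use the remaining stages to let the decision maker choose among many independent copies.

\begin{proof}[Proof of Proposition \ref{lower}]
For $n$ below any given absolute constant, (\ref{simple}) suffices. So we may assume that $k=\lfloor n/52\rfloor$ is large. Put $S=d^{n-24k}\ge D^{14}$, so that $N=MS$.

For a distribution $r$ on $M$ points, let $r'$ be the distribution proportional to $\lceil Mr(y)\rceil$. These integers have sum at most $2M$. Hence $r'\ge r/2$, and there are at most $\binom{3M}M\le8^M$ possibilities for $r'$. Take $S$ independent copies $V_s$ of the isometry in Lemma \ref{iso}. Since
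\[
8^M\exp\bigl(-S/(100D)\bigr)<1,
\]
we can fix the copies so that for every $r'$ some $s$ and $U$ satisfy (\ref{good}) with $V_s$ and $r'$.

Divide the registers into groups of sizes $2k$, $22k$ and $n-24k$. The first group carries $\mathbb C^D$, and the first two together carry $\mathbb C^M$. Choose a product state $\chi$ of the second group with $\langle0|\chi\rangle=\gamma$. Let $(\phi_s)$ be the basis of the third group formed by tensor products of the vectors $f_j$. All entries of $\phi_s$ have modulus $S^{-1/2}$, and $\langle0|\phi_s\rangle=S^{-1/2}$. The formula
\[
T(\psi\otimes\chi\otimes\phi_s)=V_s\psi\otimes\phi_s
\]
defines an isometry on the subspace $\mathbb C^D\otimes\chi\otimes\mathbb C^S$. For $\Psi=\psi_I\otimes|0\rangle\otimes|0\rangle$ we have
\[
\langle0|T(\psi\otimes\chi\otimes\phi_s)\rangle=\gamma S^{-1/2}\langle\psi_I|\psi\rangle=\langle\Psi|\psi\otimes\chi\otimes\phi_s\rangle .
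\]
So the further assignment $T\Psi=|0\rangle$ preserves all inner products, and $T$ extends to a unitary operator. Put $J=T^\dagger$. Its initial state is $\Psi$.

Given $p$, write $x=(y,z)$, where $y$ consists of the first $24k$ actions, and let $r$ be the distribution of $y$. Choose $s$ and $U$ for $r'$. A pure unitary strategy takes $\Psi$ to $\psi_U\otimes\chi\otimes\phi_s$. Its outcome satisfies
\[
q(y,z)=\frac{|\langle y|V_s|\psi_U\rangle|^2}S\ge\frac{b\,r'(y)}{2MS}\ge\frac b{4N}\,p(y,z).
\]
Therefore $\kappa(J)\ge k\log k\cdot d^{2-n}/400\ge cn\log n\cdot d^{2-n}$.
\end{proof}

\section{Conclusion}
Propositions \ref{upper} and \ref{lower} determine $\kappa(n,d)$ up to absolute constants. The best entangling operator improves on behavioral strategies by a factor of order $dn\log n$, whereas outcome-equivalence would require the factor $d^{n-1}$. For two stages, Proposition \ref{two} shows that the equivalence found in \cite{F} holds asymptotically when there are many actions. By Proposition \ref{gap}, this requires an initial state that is not maximally entangled.

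For operators that commute with the classical moves, (\ref{simple}) and Proposition \ref{upper} give the order $d^{2-n}$ for every fixed $n$. We have not determined whether such operators can also attain the factor $n\log n$, or the limit $1$ for two stages.

\end{document}
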